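# ITERATIVE RECONSTRUCTION OF SQUARE-INTEGRABLE BAND-LIMITED FUNCTIONS WITH DIMENSION-FREE BOUNDS BEYOND THE DENSITY log 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feichtinger and Gröchenig proved that a function on $\mathbb R^m$ with compact spectrum $\Omega$ can be recovered by a stable iteration from its values on any $\delta$-dense set, if $\delta$ is small enough. For $L^2$-functions with spectrum in a ball of radius $R$, bounds independent of $m$ are known when $\delta R<\log 2=0.693\ldots$, and recovery can fail when $\delta R>\pi/2$. We prove that a damped iteration has a stability constant and a geometric rate independent of $m$ whenever $\delta R<\rho_0=1.2917\ldots$. If the spectrum lies in a bounded number of sufficiently thin concentric shells, with thickness independent of $m$, the same holds in the sharp range $\delta R<\pi/2$. We also show that $\log 2$ is the exact dimension-free limit of the undamped iteration with the ideal filter and general partitions of unity.

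**Key words.** irregular sampling, iterative reconstruction, band-limited functions, dimension-free estimates, weighted Fourier frames

**AMS subject classifications.** 94A20, 42C15, 42B99, 32A15

## 1. Introduction

In the classical sampling theorem the energy of a band-limited function is a constant multiple of the energy of its samples on a fine lattice. Regular sampling is thus perfectly conditioned in any number of variables.

For irregular sets, the main theorem of Feichtinger and Gröchenig [FG, Thm. 3.1] associates with each compact $\Omega\subseteq\mathbb R^m$ a density $\delta$ and a constant $C$. A function with spectrum in $\Omega$ is then recovered from any $\delta$-dense set by an iteratively defined operator of norm at most $C$. Their theorem covers a large class of function spaces, but does not control how $\delta$ and $C$ depend on $m$. We study this dependence in $L^2$.

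**1.1. The requirements in high dimensions.** Let $\Omega$ lie in a ball of radius $R$, frequencies being those of the exponentials $e^{ix\cdot\xi}$. We ask for a reconstruction that is

(1) *constructive*, with an explicit iteration step;

(2) *insensitive to clustering*, so that no separation of the points is needed;

(3) *dimension-free*, with stability constant and rate depending only on a bound $\rho$ for $\delta R$.

We obtain all three for every $\rho<\rho_0$, where
$$
\rho_0:=\frac{\pi}{2\kappa}=1.2917\ldots,\qquad \kappa:=\frac1\pi\int_{-\pi/2}^{\pi/2}\sqrt{1+\cos^2 s}\,ds=1.2160\ldots. \tag{1.1}
$$
For spectra in a bounded number of thin shells we reach every $\rho<\pi/2$, and this constant is optimal. For the full ball, the range $\rho_0\le\rho<\pi/2$ remains open. Our lower bounds are effective but numerically very small.

**1.2. The approach of this paper.** The usual proof shows that a step function built from the samples is close to $f$. Theorem 3.3 shows that, uniformly in $m$, this fails beyond $\log 2$. We prove instead that $f$ stays away from zero on sufficiently many balls of radius $\delta$.

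The proof has two steps. First, near each point of a set carrying a fixed share of the energy, we find *one* such ball. It is centered where $|f|$ times a decaying weight is largest. A single ball has negligible volume in high dimensions, so a second step is needed. There a Harnack inequality for the heat semigroup converts the existence of these balls into an $L^2$-estimate, with a loss independent of $m$.

**1.3. Review of the literature.** Beurling [B] proved that $\delta R<\pi/2$ suffices for sampling in the uniform norm and that this constant is sharp. Olevskii and Ulanovskii [OU] obtained the bound $1/\cos(\delta R)$ by restricting $f$ to lines through a maximum point and applying an inequality from [DS], [CRW]. Our first step builds on their idea, and Lemma 4.2 is a local form of that inequality.

In $L^2$, Gröchenig [Gr] found explicit rates up to the Nyquist density for $m=1$, and a multivariate condition that deteriorates with $m$. The best dimension-free result known to us is due to Adcock, Gataric, and Hansen [AGH, Thm. 1.2]. With Voronoi weights and $\delta R<\log 2$, they obtain the frame bounds $(2-e^{\delta R})^2$ and $e^{2\delta R}$. They point out the gap between this condition and Beurling's: $0.11$ against $0.25$ in their normalization, in which $\rho_0$ becomes $0.205$. Our upper bounds follow their argument.

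In each fixed dimension, weighted frame bounds exist for all $\delta R<\pi/2$ [AGH, Thm. 1.1]. Adcock, Gataric, and Romero [AGR, Thm. 1.1] made the lower bound explicit, but it decays at least exponentially in $m$. The new feature of our results is therefore their uniformity in $m$.

Lemma 4.3 is a statement of Carlson type. Uniqueness and boundedness theorems for entire functions on real nets go back to Ronkin and Logvinenko; see [Ga] for Logvinenko's theorem, whose density condition involves the dimension. The inequality used in Lemma 4.1 is the Euclidean case of Wang's Harnack inequality [W]. The algorithms themselves are the standard Landweber and frame iterations.

**1.4. A short overview.** Section 2 introduces the spaces and operators. The results are stated in § 3 and proved in § 4.

## 2. Function spaces and operators

We use the unitary Fourier transform with kernel $e^{-ix\cdot\xi}$. The Euclidean norm on $\mathbb R^m$ or $\mathbb C^m$ is $|\cdot|$, the closed real ball of radius $r$ about $x$ is $K_r(x)$, and $\|\cdot\|$ is the norm of $L^2(\mathbb R^m)$.

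For compact $\Omega$, let $(L^2)^\Omega$ be the space of $f\in L^2$ with $\operatorname{supp}\hat f\subseteq\Omega$. Its elements are bounded on $\mathbb R^m$ and extend to entire functions. The orthogonal projection onto this space is
$$
\Pi\phi=\phi*g,\qquad g(x):=(2\pi)^{-m}\int_\Omega e^{ix\cdot\xi}\,d\xi .
$$
With $L_xg:=g(\cdot-x)$ we have $f(x)=\langle f,L_xg\rangle$ for $f\in(L^2)^\Omega$.

Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^m$. The heat semigroup $P_t\phi(x):=\mathbb E\,\phi(x+\sqrt t\,Z)$ has the multiplier $e^{-t|\xi|^2/2}$.

**DEFINITION 2.1.** For continuous $f$ and $\delta>0$ put
$$
f^\#_\delta(x):=\max_{|y|\le\delta}|f(x+y)|,\qquad f^\flat_\delta(x):=\min_{|y|\le\delta}|f(x+y)|,
$$
$$
H_\delta f(x):=\max_{\omega\in\mathbb C,\,|\omega|\le1}\ \min_{|y|\le\delta}\operatorname{Re}\big(\omega f(x+y)\big).
$$

These functions are continuous and nonnegative, and the three operations commute with translations. Moreover,
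$$
|H_\delta f-H_\delta u|\le(f-u)^\#_\delta,\qquad |f^\flat_\delta-u^\flat_\delta|\le(f-u)^\#_\delta. \tag{2.1}
$$

Write $|\nabla^kf|^2:=\sum_{j_1,\dots,j_k}|\partial_{j_1}\cdots\partial_{j_k}f|^2$, and for $\sigma>1$ set
$$
N_\sigma f:=\Big(\sum_{k\ge0}\sigma^{-2k}|\nabla^kf|^2\Big)^{1/2}.
$$

**PROPOSITION 2.1.** *Let $f\in L^2$ have spectrum in $K_1(0)$. Then*

(i) $\|f^\#_\delta\|\le e^\delta\|f\|$;

(ii) $\|N_\sigma f\|^2\le(1-\sigma^{-2})^{-1}\|f\|^2$;

(iii) $|f(x+z)|\le e^{\sigma|z|}N_\sigma f(x)$ *for $x\in\mathbb R^m$ and $z\in\mathbb C^m$.*

*Proof.* Taylor's formula with the Cauchy–Schwarz inequality, and Plancherel's theorem, give
$$
|f(x+z)-f(x)|\le\sum_{k\ge1}\frac{|z|^k}{k!}|\nabla^kf(x)|,\qquad \|\nabla^kf\|=\big\||\xi|^k\hat f\big\|. \tag{2.2}
$$
Now use $\|\nabla^kf\|\le\|f\|$ and $|\nabla^kf|\le\sigma^kN_\sigma f$. $\square$

**DEFINITION 2.2.** A *$\delta$-partition of unity* ($\delta$-PU) associated with points $(x_i)_{i\in I}$ is a countable family $\Psi=(\psi_i)_{i\in I}$ of nonnegative measurable functions such that $\sum_i\psi_i\equiv1$ and $\psi_i=0$ outside $K_\delta(x_i)$. As in [FG], put
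$$
Sp_\Psi f:=\sum_if(x_i)\psi_i,\qquad D_\Psi\phi:=\sum_i\langle\phi,\psi_i\rangle\delta_{x_i},\qquad w_i:=\int\psi_i .
$$

Every countable family that is $\delta$-dense, in the sense that the balls $K_\delta(x_i)$ cover $\mathbb R^m$, carries a $\delta$-PU. The Voronoi partition is the standard example.

**PROPOSITION 2.2.** *For every $\delta$-PU and every continuous $f$,*
$$
\|H_\delta f\|^2\le\|Sp_\Psi f\|^2\le\sum_iw_i|f(x_i)|^2\le\|f^\#_\delta\|^2,\qquad \|f^\flat_\delta\|^2\le\sum_iw_i|f(x_i)|^2. \tag{2.3}
$$
*The adjoint of $Sp_\Psi:(L^2)^\Omega\to L^2$ is $\phi\mapsto(D_\Psi\phi)*g=\sum_i\langle\phi,\psi_i\rangle L_{x_i}g$.*

*Proof.* The number $Sp_\Psi f(x)$ is a convex combination of values of $f$ on $K_\delta(x)$. Hence
$$
(H_\delta f)^2\le|Sp_\Psi f|^2\le\sum_i|f(x_i)|^2\psi_i\le(f^\#_\delta)^2,
$$
and the sum is at least $(f^\flat_\delta)^2$. Integration gives (2.3).

By (2.3) and Proposition 2.1(i), rescaled, $(\sqrt{w_i}\,L_{x_i}g)$ is a Bessel family. Since $|\langle\phi,\psi_i\rangle|^2\le w_i\int|\phi|^2\psi_i$, the series for $(D_\Psi\phi)*g$ converges unconditionally in $L^2$. The reproducing formula identifies it with the adjoint. $\square$

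## 3. The main results

The first theorem provides a bounded reconstruction operator and an algorithm that computes it.

**THEOREM 3.1** (Dimension-free sampling theorem). *For every $0<\rho<\rho_0$ there is $c=c(\rho)>0$ with the following property. Let $m\ge1$, let $\Omega\subseteq K_R(0)\subseteq\mathbb R^m$ be compact, and let $\Psi$ be a $\delta$-PU with $\delta R\le\rho$. Then*
$$
c\,\|f\|\le\|Sp_\Psi f\|\le e^\rho\|f\|\qquad\text{for all } f\in(L^2)^\Omega, \tag{3.1}
$$
*and there is a linear operator $\mathbf B:L^2\to(L^2)^\Omega$ with $\|\mathbf B\|\le1/c$ and $\mathbf B(Sp_\Psi f)=f$ on $(L^2)^\Omega$.*

*For $\phi\in L^2$, the iteration*
$$
f_0:=0,\qquad f_{n+1}:=f_n+e^{-2\rho}\,D_\Psi(\phi-Sp_\Psi f_n)*g \tag{3.2}
$$
*satisfies $\|\mathbf B\phi-f_n\|\le q^n\|\mathbf B\phi\|$, where $q:=1-c^2e^{-2\rho}<1$.*

If the moduli of the frequencies are suitably restricted, Beurling's constant is reached.

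**THEOREM 3.2** (Sharp density for thin shells). *For every $0<\rho<\pi/2$ and every integer $k\ge1$ there are $\eta,c>0$, depending only on $\rho$ and $k$, with the following property. The conclusions of Theorem 3.1 hold in every dimension whenever $\delta R\le\rho$, the set $\Omega\subseteq K_R(0)$ is compact, and $\{|\xi|:\xi\in\Omega\}$ is covered by $k$ intervals of length $\eta R$.*

*For $\rho>\pi/2$ this is false in every dimension and for every $\eta>0$, already when $k=1$.*

*Remark 3.1.* Theorem 3.2 applies to the shell $(1-\eta)R\le|\xi|\le R$. This shell fills the fraction $1-(1-\eta)^m$ of the ball, which tends to $1$ exponentially fast in $m$.

The adaptive weights method of [FG], once damped, obeys the same bounds.

**COROLLARY A.** *Under the hypotheses of Theorem 3.1, or of the first part of Theorem 3.2, every $f\in(L^2)^\Omega$ satisfies*
$$
c^2\|f\|^2\le\sum_iw_i|f(x_i)|^2\le e^{2\rho}\|f\|^2 .
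$$
*The iteration $f_0:=0$, $f_{n+1}:=f_n+e^{-2\rho}\sum_iw_i\big(f(x_i)-f_n(x_i)\big)L_{x_i}g$ gives $\|f-f_n\|\le q^n\|f\|$.*

The sampling inequality also extends to certain weighted $L^p$-spaces.

**COROLLARY B.** *Let $0<\rho<\rho_0$ and let $p\ge2$ be an even integer. There is $c=c(\rho,p)>0$ with the following property. Let $m\ge1$ and $k\ge0$ be integers, and put $v(x):=(1+\|x\|_{\ell^p}^p)^{k/p}$ on $\mathbb R^m$. If $fv\in L^p$, the spectrum of $f$ lies in $K_R(0)$, and $\Psi$ is a $\delta$-PU with $\delta R\le\rho$, then*
$$
c\,\|fv\|_p\le\Big(\sum_iw_i|f(x_i)|^pv(x_i)^p\Big)^{1/p}\le e^\rho\|fv\|_p .
$$

If both filters in [FG, Thm. 3.1] are replaced by the ideal filter $g$, the error after $n$ steps of that algorithm is $(I-\Pi\,Sp_\Psi)^nf$. We determine its worst case.

**THEOREM 3.3** (The limit of the undamped iteration). *Let $\rho>0$, $0<\eta\le1$, and $\Omega_m:=\{\xi\in\mathbb R^m:1-\eta\le|\xi|\le1\}$. For every $n\ge1$,*
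$$
\sup_{m}\ \sup_{\Psi}\ \big\|(I-\Pi\,Sp_\Psi)^n\big\|_{(L^2)^{\Omega_m}\to(L^2)^{\Omega_m}}=(e^\rho-1)^n,
$$
*where $\Psi$ runs over all $\rho$-PUs on $\mathbb R^m$.*

Thus the undamped iteration converges uniformly in $m$ and $\Psi$ exactly when $\rho<\log2$, for the ball and for thin shells alike. We make no such claim for Voronoi partitions alone.

## 4. Proofs

We begin with the second step described in § 1.2.

**LEMMA 4.1** (From one ball to many). *Given $\delta,r,c_1>0$, there is $c>0$, independent of $m$, with the following property. Let $f\in L^2$ have spectrum in $K_1(0)$, and let $h=H_\delta f$ or $h=f^\flat_\delta$. If $\|h^\#_r\|\ge c_1\|f\|$, then $\|h\|\ge c\|f\|$.*

*Proof.* Fix $s>0$ and put $f_Z:=f(\cdot+\sqrt s\,Z)-f$. For $|y|\le r$, (2.1) gives
$$
h(x+y)\le P_sh(x+y)+\mathbb E\,(f_Z)^\#_{r+\delta}(x).
$$
Shifting the Gaussian and applying Cauchy–Schwarz yields the Harnack inequality
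$$
P_sh(x+y)=\mathbb E\Big[h(x+\sqrt s\,Z)\,e^{y\cdot Z/\sqrt s-|y|^2/(2s)}\Big]\le e^{r^2/(2s)}\big(P_s(h^2)(x)\big)^{1/2}.
$$
Take the supremum over $y$ and then the $L^2$-norm in $x$. We have $\int P_s(h^2)=\|h\|^2$, and
$$
\mathbb E\|f_Z\|^2=\int\mathbb E\,|e^{i\sqrt s\,\xi\cdot Z}-1|^2\,|\hat f(\xi)|^2d\xi\le s\|f\|^2 .
$$
Applying Proposition 2.1(i) to $f_Z$, we obtain
$$
\|h^\#_r\|\le e^{r^2/(2s)}\|h\|+e^{r+\delta}\sqrt s\,\|f\|.
$$
The choice $\sqrt s=\tfrac12c_1e^{-r-\delta}$ proves the lemma with $c=\tfrac12c_1e^{-r^2/(2s)}$. $\square$

**LEMMA 4.2** (Behavior near a maximum). *Let $\tau>0$ and $T=(N+\frac12)\pi$ with an integer $N\ge1$. Let $G$ be holomorphic near the square $|\operatorname{Re}w|,|\operatorname{Im}w|\le T/\tau$. Suppose that $G(0)=1$ and that $|G(w)|\le e^{\tau|\operatorname{Im}w|}$ on the square. Then*
$$
\operatorname{Re}G(t)\ge\cos\tau t-18/T\qquad\text{for real } t \text{ with } |t|\le\pi/(2\tau).
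$$

*Proof.* We may take $\tau=1$. Replacing $G(w)$ by $\frac12\big(G(w)+\overline{G(\bar w)}\big)$, we may also assume that $G$ is real on the real axis. Then $G'(0)=0$, so
$$
U(w):=\frac{G(w)-\cos w}{w\sin w}
$$
is holomorphic at $0$.

On the boundary of the square, $|\sin w|\ge\frac13e^{|\operatorname{Im}w|}$, whence $|U(w)|\le6/T$. Also $|w-t|\ge2T/3$ there. The sum of the residues of $U(w)/(w-t)$ therefore has modulus at most $36/(\pi T)$. This sum is
$$
U(t)+\sum_{1\le|k|\le N}\frac{(-1)^kG(k\pi)-1}{k\pi(k\pi-t)},
$$
and each term of the last sum is nonpositive. Hence $U(t)\ge-36/(\pi T)$. Multiply by $t\sin t\in[0,\pi/2]$. $\square$

The next lemma is the source of $\rho_0$. The function in it may grow exponentially on $\mathbb R^m$.

**LEMMA 4.3** (Existence of one ball). *Let $\sigma,\rho>0$ with $\sigma\rho<\rho_0$, and let $A\ge1$. There are $r,c_0>0$, depending only on $\sigma,\rho,A$, with the following property. If $\varphi$ is entire on $\mathbb C^m$, $\varphi(0)=1$, and $|\varphi(z)|\le Ae^{\sigma|z|}$, then $H_\rho\varphi(x_0)\ge c_0$ for some $x_0\in K_r(0)$.*

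*Proof.* Since $\kappa\sigma\rho<\pi/2$, we can choose $\tau>\kappa\sigma$ and $\rho'>\rho$ with $\tau\rho'<\pi/2$. Put $c_0:=\frac12\cos\tau\rho'$ and $a:=1+\log A$. Fix $T$ as in Lemma 4.2 with $18/T\le c_0$. An integer $n\ge2$ will be chosen in terms of these numbers only.

*Step 1: a weighted maximum.* Put $\gamma:=1/n$ and
$$
W(x):=(1+|x|^2/n^2)^{(1+\gamma)/2}.
$$
As $W$ grows faster than linearly, $|\varphi|e^{-W}$ attains its maximum $\mu$ over $\mathbb R^m$ at some point $x_0$. Comparison with the origin gives $\mu\ge e^{-1}$, so $W(x_0)\le a+\sigma|x_0|$. This bounds $|x_0|$ by a number $r=r(n,\sigma,A)$. With $\ell:=(n^2+|x_0|^2)^{1/2}\ge n$, it also gives
$$
(\ell/n)^{1+\gamma}=W(x_0)\le(a+\sigma)\ell. \tag{4.1}
$$

*Step 2: restriction to a line.* Fix a unit vector $\theta\in\mathbb R^m$ and write $x_0=x'+t_0\theta$ with $x'\perp\theta$. Put $d:=(n^2+|x'|^2)^{1/2}$ and define $u_0$ by $t_0=d\sinh u_0$. Then $d\cosh u_0=\ell$. For $|\operatorname{Im}\zeta|\le\pi/2$ set
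$$
F(\zeta):=\frac{\varphi(x'+d\sinh\zeta\;\theta)\,\exp\!\big(-(\tfrac dn\cosh\zeta)^{1+\gamma}\big)}{\varphi(x_0)\,e^{-W(x_0)}},
$$
using the principal power. Since $\operatorname{Re}\cosh\zeta>0$ inside this strip, $F$ is holomorphic there and continuous up to the boundary. It satisfies $\log|F(\zeta)|\le C_Fe^{3|\operatorname{Re}\zeta|/2}$ for some finite $C_F$. For real $\zeta$ the numerator is a value of $\varphi e^{-W}$. Hence $|F|\le1$ on $\mathbb R$ and $F(u_0)=1$.

At $\zeta=u\pm i\pi/2$ we have $\sinh\zeta=\pm i\cosh u$ and $\cosh\zeta=\pm i\sinh u$. The argument of $\varphi$ then has norm at most $d\,j(u)$, where $j(u):=(1+\cosh^2u)^{1/2}$. Furthermore,
$$
-\operatorname{Re}\big(\tfrac dn\cosh\zeta\big)^{1+\gamma}=\sin\tfrac{\pi\gamma}2\,\big(\tfrac dn|\sinh u|\big)^{1+\gamma}.
$$
From (4.1) and $d\cosh u\le\ell e^{|u-u_0|}$ we conclude that
$$
\log|F(u\pm i\pi/2)|\le b(u):=a+\sigma d\,j(u)+2\gamma(a+\sigma)\,\ell\,e^{3|u-u_0|/2}.
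$$

*Step 3: the Poisson estimate.* The strips $0<\pm\operatorname{Im}\zeta<\pi/2$ have the critical Phragmén–Lindelöf exponent $2>3/2$. So $\log|F|$ is majorized in each of them by the Poisson integral of the boundary data $0$ and $b$. For $|v|<\pi/2$ this reads
$$
\log|F(u+iv)|\le\frac1\pi\int_{\mathbb R}\frac{b(u+s)\,\sin2|v|}{\cosh2s+\cos2v}\,ds\le\frac{\tan|v|}{\pi}\int_{\mathbb R}\frac{b(u+s)}{\cosh^2s}\,ds. \tag{4.2}
$$
The second inequality follows from $\cosh2s+\cos2v\ge2\cosh^2s\,\cos^2v$.

To estimate the main term, note that $jj''=\cosh^2u+j^{-2}\sinh^2u\le j^2$, so $j''\le j$. For fixed $s$, the even function $J(u):=\frac12\big(j(s+u)+j(s-u)\big)$ therefore satisfies $J''\le J$. Consequently, for $u\ge0$,
$$
J(u)=J(0)\cosh u+\int_0^u\sinh(u-u')\,(J''-J)(u')\,du'\le j(s)\cosh u .
$$
As $j$ and $J$ are even, it follows for all $u$ that
$$
\frac1\pi\int_{\mathbb R}\frac{j(u+s)}{\cosh^2s}\,ds\le\frac{\cosh u}{\pi}\int_{\mathbb R}\frac{j(s)}{\cosh^2s}\,ds=\kappa\cosh u .
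$$
The last equality is (1.1) after the substitution $\tan s'=\sinh s$. Inserting this into (4.2), and using $a\le a\ell/n$, we find
$$
\log|F(u+iv)|\le(\kappa\sigma+C/n)\,e^{3|u-u_0|/2}\,\ell\tan|v|, \tag{4.3}
$$
where $C$ depends only on $a$ and $\sigma$.

*Step 4: conclusion.* Put $G(w):=F(u_0+w/\ell)$. Since $\ell\ge n$ and $\tau>\kappa\sigma$, (4.3) shows that $G$ satisfies the hypotheses of Lemma 4.2 once $n$ is large. The required size of $n$ does not depend on $m$, $\varphi$, or $\theta$. Thus $\operatorname{Re}G\ge c_0$ on $[-\rho',\rho']$.

The map $w\mapsto t=d\sinh(u_0+w/\ell)-t_0$ fixes $0$ and has derivative at least $e^{-\rho'/n}$ on $[-\rho',\rho']$. For large $n$ the image of this interval contains $[-\rho,\rho]$. With $\omega:=|\varphi(x_0)|/\varphi(x_0)$ we obtain, for $|t|\le\rho$,
$$
\operatorname{Re}\big(\omega\varphi(x_0+t\theta)\big)=\mu\,e^{W(x_0+t\theta)}\operatorname{Re}G(w)\ge c_0,
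$$
because $\mu\ge e^{-1}$ and $W\ge1$. Neither $x_0$ nor $\omega$ depends on $\theta$, so $H_\rho\varphi(x_0)\ge c_0$. $\square$

*Proof of Theorem 3.1.* By dilation we may assume $R=1$ and $\delta=\rho$. Choose $\sigma>1$ with $\sigma\rho<\rho_0$, and put $A^2:=2/(1-\sigma^{-2})$. For $f\in(L^2)^\Omega$ let
$$
E:=\{x: f(x)\ne0,\ N_\sigma f(x)\le A|f(x)|\}.
$$
By Proposition 2.1(ii),
$$
\int_{\mathbb R^m\setminus E}|f|^2\le A^{-2}\|N_\sigma f\|^2\le\tfrac12\|f\|^2. \tag{4.4}
$$
For $x\in E$, Proposition 2.1(iii) shows that Lemma 4.3 applies to $\varphi(z):=f(x+z)/f(x)$. Hence $(H_\rho f)^\#_r\ge c_0|f|$ on $E$, and (4.4) gives $\|(H_\rho f)^\#_r\|\ge c_0\|f\|/\sqrt2$. Lemma 4.1 now yields
$$
\|H_\rho f\|\ge c\,\|f\| \tag{4.5}
$$
with $c=c(\rho)$. Together with (2.3) and Proposition 2.1(i), this proves (3.1).

Let $S$ be the restriction of $Sp_\Psi$ to $(L^2)^\Omega$, so that $c^2I\le S^*S\le e^{2\rho}I$. Put $\mathbf B:=(S^*S)^{-1}S^*$. Then $\mathbf BS=I$ and $\mathbf B\mathbf B^*=(S^*S)^{-1}$, whence $\|\mathbf B\|\le1/c$. By Proposition 2.2, the iteration (3.2) satisfies
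$$
\mathbf B\phi-f_{n+1}=(I-e^{-2\rho}S^*S)(\mathbf B\phi-f_n),
$$
and the operator on the right has norm at most $q$. $\square$

For thin shells the factor $\kappa$ can be avoided, because on such spectra the backward heat flow is close to a combination of forward heat flows. For $t\ge1$ define
$$
Mf(x):=\sup_{y\in\mathbb R^m}|f(x+y)|\,e^{-|y|^2/t^2},\qquad \widetilde Mf(x):=\sup_{y\in\mathbb R^m,\ v\in K_t(0)}|f(x+y+iv)|\,e^{-|y|^2/t^2}.
$$
If $f\in L^2$ has spectrum in $K_1(0)$, Proposition 2.1 gives $|f|\le Mf\le e^{t^2}N_2f$, and so
$$
\|f\|\le\|Mf\|\le2e^{t^2}\|f\|. \tag{4.6}
$$

**LEMMA 4.4** (A Bernstein inequality for $M$). *Let $t\ge1$, $k\ge1$, and $\Lambda:=(4t)^k$. There is $\eta=\eta(t,k)>0$ with the following property. If $\Omega\subseteq K_1(0)$ is compact and $\{|\xi|:\xi\in\Omega\}$ is covered by $k$ intervals of length $\eta$, then*
$$
\|\widetilde Mf\|\le2\Lambda e^t\,\|Mf\|\qquad\text{for all }f\in(L^2)^\Omega .
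$$

*Proof.* Define $u$ by $\hat u=e^{t|\xi|^2/2}\hat f$, so that $f=P_tu$. An imaginary shift by $iv$ multiplies the modulus of the heat kernel by $e^{|v|^2/(2t)}$. Hence $|f(x+iv)|\le e^{t/2}P_t|u|(x)$ for $|v|\le t$. It follows that $\widetilde Mf\le e^{t/2}P_t(Mu)$, and therefore
$$
\|\widetilde Mf\|\le e^{t/2}\|Mu\|. \tag{4.7}
$$

Choose at most $k$ distinct numbers $r_l\in[0,1]$ such that each $|\xi|$, $\xi\in\Omega$, is within $\eta$ of one of them. Let $Q$ be the Lagrange polynomial interpolating $s^{-t}$ at the nodes $e^{-r_l^2/2}\in[e^{-1/2},1]$. In Newton's form of $Q$, the divided difference of order $j$ has modulus at most $t^je^{(t+j)/2}$. It multiplies a polynomial whose coefficients have absolute sum at most $2^j$. So the coefficients of $Q$ have absolute sum at most $\Lambda e^{t/2}$. Since $M(P_1^jf)\le P_1^j(Mf)$, we get
$$
\|M(Q(P_1)f)\|\le\Lambda e^{t/2}\|Mf\|.
$$

The function $s^{-t}-Q(s)$ vanishes at the nodes, and its derivative on $[e^{-1/2},1]$ is bounded in terms of $t$ and $k$. Evaluating at $s=e^{-|\xi|^2/2}$ gives $\|u-Q(P_1)f\|\le C(t,k)\,\eta\,\|f\|$. For small $\eta$, (4.6) then implies $\|M(u-Q(P_1)f)\|\le\|Mf\|$. Thus $\|Mu\|\le2\Lambda e^{t/2}\|Mf\|$, and (4.7) completes the proof. $\square$

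*Proof of Theorem 3.2.* Again let $R=1$ and $\delta=\rho$. Choose $\tau>1$ with $\tau\rho<\pi/2$. Put $c_0:=\frac12\cos\tau\rho$, and fix $T$ as in Lemma 4.2 with $18/T\le c_0$. Then fix $t>T$ so large that
$$
1+\frac{1+\log(4\Lambda)}t\le\tau,\qquad \Lambda=(4t)^k,
$$
and take $\eta$ from Lemma 4.4. For $0\ne f\in(L^2)^\Omega$ let
$$
E:=\{x:\widetilde Mf(x)\le4\Lambda e^tMf(x),\ \ N_2f(x)\le4Mf(x)\}.
$$
By Lemma 4.4 and Proposition 2.1(ii), the integral of $(Mf)^2$ outside $E$ is at most $(\frac14+\frac1{12})\|Mf\|^2$. Hence
$$
\int_E(Mf)^2\ge\tfrac23\|f\|^2. \tag{4.8}
$$

Fix $x\in E$, and let $y_0$ attain the supremum defining $Mf(x)>0$. Proposition 2.1(iii) gives $1\le4\exp(2|y_0|-|y_0|^2/t^2)$, so $|y_0|\le r:=3t^2$. For a unit vector $\theta\in\mathbb R^m$ put
$$
G(w):=\frac{f(x+y_0+w\theta)}{f(x+y_0)}\,\exp\Big(-\frac{2w\,y_0\cdot\theta+w^2}{t^2}\Big).
$$
Then $G(0)=1$ and $|G|\le1$ on $\mathbb R$. Since $x\in E$, we also have $|G|\le4\Lambda e^{t+1}$ on the strip $|\operatorname{Im}w|\le t$. The three lines theorem gives $|G(w)|\le e^{\tau|\operatorname{Im}w|}$ on this strip. By Lemma 4.2, $\operatorname{Re}G\ge c_0$ on $[-\rho,\rho]$.

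With $\omega:=|f(x+y_0)|/f(x+y_0)$ we conclude that
$$
\operatorname{Re}\big(\omega f(x+y_0+y)\big)\ge c_0\,Mf(x)\,e^{|y_0+y|^2/t^2}\ge c_0\,Mf(x)\qquad(|y|\le\rho).
$$
Thus $(H_\rho f)^\#_r\ge c_0Mf$ on $E$. Now (4.8) and Lemma 4.1 give (4.5) with $c=c(\rho,k)$, and the proof ends as for Theorem 3.1.

For the last assertion let $\rho>\pi/2$, and assume without loss of generality that $\eta<1$. Choose $\beta\in(1-\eta,1)$ with $\pi/(2\beta)<\rho$. For small $\varepsilon$, the set $(\pi/\beta)\mathbb Z\times(\varepsilon\mathbb Z)^{m-1}$ is $\rho$-dense. Let $0\neq u\in L^2$ have spectrum in a sufficiently small ball about $0$. Then $u(x)\sin(\beta\,x\cdot e_1)$ is nonzero, has spectrum in $1-\eta\le|\xi|\le1$, and vanishes on this set. $\square$

*Proof of Corollary A.* The inequalities follow from (3.1), (2.3), and Proposition 2.1(i). They say that the self-adjoint operator $Vf:=\sum_iw_if(x_i)L_{x_i}g$ on $(L^2)^\Omega$ lies between $c^2I$ and $e^{2\rho}I$. Finally, $f-f_n=(I-e^{-2\rho}V)^nf$. $\square$

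*Proof of Corollary B.* First let $k=0$. Write $p=2n$ and normalize $R=1/n$, $\delta=n\rho$. Then $F:=f^n$ belongs to $L^2$ and has spectrum in $K_1(0)$. The upper bound follows from (2.3) and Proposition 2.1(i), applied to $F$.

Define $\sigma$, $A$, and $E$ as in the proof of Theorem 3.1, with $F$ in place of $f$. For $x\in E$, taking $n$th roots in Proposition 2.1(iii) gives $|f(x+nz)|\le Ae^{\sigma|z|}|f(x)|$. Lemma 4.3, applied to $f(x+nz)/f(x)$, shows that $(F^\flat_\delta)^\#_{nr}\ge c_0^n|F|$ on $E$. By (4.4) and Lemma 4.1, $\|F^\flat_\delta\|\ge c'\|F\|$ with $c'=c'(\rho,p)>0$. The lower bound now follows from (2.3).

For general $k$, expand $v(x)^p=\sum_\alpha a_\alpha|x^\alpha|^p$ with $a_\alpha>0$. Each $x^\alpha f$ lies in $L^p$ and has spectrum in $K_R(0)$. Apply the case $k=0$ to these functions and add the $p$th powers with the coefficients $a_\alpha$. $\square$

*Proof of Theorem 3.3.* By (2.2), $\|f-Sp_\Psi f\|\le(e^\rho-1)\|f\|$ on $(L^2)^{\Omega_m}$. This gives the upper bound.

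For the lower bound we construct approximate eigenfunctions. Fix $\beta\in(1-\eta,1)$, put $\alpha:=\beta^2/m$, and let $u_m$ be the positive multiple of $e^{-\alpha|x|^2}$ with $\|u_m\|=1$. Both $2\alpha|x|$ under $u_m^2\,dx$ and $|\xi|$ under $|\hat u_m|^2d\xi$ are distributed as
$$
Y_m:=\beta|Z|/\sqrt m .
$$
As $m\to\infty$, $Y_m\to\beta$ in probability. Jensen's inequality gives $\mathbb EY_m^{2k}\le2^kk!$, so every exponential moment of $Y_m$ is bounded in $m$.

Put $f_m:=\Pi u_m$. Formula (2.2) also holds for the entire function $u_m-f_m$. By dominated convergence in $k$,
$$
\|(u_m-f_m)^\#_\rho\|\le\sum_{k\ge0}\frac{\rho^k}{k!}\Big(\mathbb E\big[Y_m^{2k}\,\mathbf 1_{\{Y_m\notin[1-\eta,1]\}}\big]\Big)^{1/2}\longrightarrow0. \tag{4.9}
$$

For $m>1/\rho$, partition $\mathbb R^m$ into cubes $C_i$ of diameter $1/m$ with centers $y_i\ne0$. Put
$$
\psi_i:=\mathbf 1_{C_i},\qquad x_i:=y_i-(\rho-1/m)\,y_i/|y_i| .
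$$
This defines a $\rho$-PU $\Psi_m$. For $x\in C_i$,
$$
\frac{Sp_{\Psi_m}u_m(x)}{u_m(x)}=\exp\big(\alpha(|x|-|x_i|)(|x|+|x_i|)\big)\le e^{2\alpha|x|\rho}.
$$
If $|x|>\rho+1$, then $\rho-2/m\le|x|-|x_i|\le\rho$. So the quotient tends to $e^{\beta\rho}$ in probability under $u_m^2\,dx$. The bound on exponential moments gives $\|Sp_{\Psi_m}u_m-e^{\beta\rho}u_m\|\to0$. Combining this with (4.9) and (2.3), we obtain
$$
\|f_m\|\to1,\qquad\big\|(I-\Pi\,Sp_{\Psi_m})f_m-(1-e^{\beta\rho})f_m\big\|\to0 .
$$
The operators $I-\Pi\,Sp_{\Psi_m}$ are uniformly bounded, so $\|(I-\Pi\,Sp_{\Psi_m})^nf_m\|\to(e^{\beta\rho}-1)^n$ for each $n$. Letting $\beta\to1$ completes the proof. $\square$
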